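# The Price of Online Transfer from a Set of Source Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner initialized at a source classifier $v$ makes at most $\|u-v\|^2$ mistakes on a target task that $u$ separates with unit margin. We ask what it costs to transfer from a whole set $V$ of source classifiers without knowing which one is relevant. That is, we seek the smallest $c(V)$ for which the mistake bound $\operatorname{dist}(u,V)^2+c(V)$ is achievable. For every bounded set $V$ we prove
$$2R(V)\le c(V)\le 2R\big(\sqrt{\pi/2}\,V\big),$$
where $R$ is the logarithm of the Wills functional, which for convex sets is a weighted sum of intrinsic volumes. The two sides differ by a factor of less than $1.26$, and both dilation constants are optimal. The upper bound is attained by a new ensemble rule that uses the positions of its base classifiers as well as their weights. The lower bound follows from a conservation law that limits how much any learner can gain from a source domain.

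*Keywords:* Transfer learning, Online learning, Mistake bounds, Wills functional

## 1. Introduction

Online transfer learning (OTL) was introduced by Zhao and Hoi [1] and developed by Zhao, Hoi, Wang and Li [2]. The learner receives a classifier trained on a source domain and then classifies a stream of target examples, which may carry additional features. The guarantees in [2] have two ingredients. Starting from the source classifier $v$ replaces the squared norm of the target $u$ by $\|u-v\|^2$. Combining two learners protects against a poor source, at a cost of $8\ln2$ mistakes. A remark in [2] asks for a precise account of how much the source can help.

This paper studies the additive cost when there are many sources. Consider two examples. In spam filtering, a provider may hold a personalized filter for each of millions of users. Most are similar, so the cost of finding a good starting point for a new user should not depend on their number alone. In forecasting, one may keep a model for each past season and wish to start from the best convex combination after new sensors are installed. Here the set of sources is infinite.

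Two standard approaches are available. Exponential weighting of $N$ learners costs $2\ln N$ mistakes, however similar the sources are. Covering $V$ by $N_r$ balls of radius $r$ gives the bound $(\operatorname{dist}(u,V)+r)^2+2\ln N_r$, whose excess over $\operatorname{dist}(u,V)^2$ is unbounded.

We determine the optimal cost for every $V$ within a factor $\sqrt{\pi/2}$. The key idea is that Passive–Aggressive learners move closer together whenever they disagree. A Gaussian volume of the cloud of learners therefore shrinks, and this shrinkage pays for the mistakes of the ensemble. Conversely, we show that a mistake bound $\|u\|^2-\Delta$, where $\Delta$ is a Lipschitz function of the source coordinates of $u$, is achievable only if $\mathbb E\,e^{\Delta(g)/2}\le1$ for a standard Gaussian vector $g$.

Section 2 discusses related work. Section 3 formulates the problem and proves both bounds. Section 4 applies them to particular source sets, Section 5 shows that the constants are optimal, and Section 6 concludes. Propositions and lemmas are proved in Appendix A.

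## 2. Related work

Our work connects three topics: online transfer learning, achievability in online learning, and the Wills functional.

*Online transfer learning.* Applying Propositions 1 and 3 of [2] to Passive–Aggressive (PA) learners [3] started at $0$ and at $v$ gives $c(\{0,v\})\le8\ln2$. We take from [2] the idea of weighting PA learners by a clipped square loss, which preserves the leading constant of the mistake bound. Ensembles of several sources are analyzed in [4], and negative transfer is studied in a stochastic model in [5].

The strongest general guarantee that we know of for our problem comes from Vovk's aggregating algorithm [6], run with a prior on starting points (Proposition 3). It includes the bound $2\ln N$. We show that for some $V$ no prior brings that guarantee down to ours (Proposition 4). We know of no earlier lower bound for general $V$.

*Achievability.* Cover [7] characterized the achievable loss bounds in binary prediction by an expectation condition. Foster, Rakhlin and Sridharan [8] extended this approach to adaptive regret bounds, and Zhang and Ramdas [9] obtained sharp Gaussian versions for online linear optimization. Our conservation law has the same character, but concerns mistake bounds with no horizon. Our adversary uses a discrete Föllmer drift [10], analyzed by Taylor expansion as in the PDE approach to prediction games [11]. Our potential plays the role of a relaxation [12].

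*The Wills functional.* The closest work is by Mourtada [13]. He showed that $R(V)$ is the minimax log-loss regret of the Gaussian location model with means in $V$. He also proved that $R$ decreases under contractions and studied its behavior under dilations. We use both properties. In his setting the Gaussian density is part of the model, whereas ours has binary labels, adversarial instances and zero-one loss. Intrinsic volumes have also served as potentials in contextual search [14] and online classification [15], with bounds that depend on the dimension.

## 3. Online transfer from a set of sources

### 3.1. Problem formulation

The source feature space is $\mathbb R^m$. The target feature space is $\mathbb R^n\supseteq\mathbb R^m$, and $P$ denotes the projection onto $\mathbb R^m$. The learner knows a nonempty bounded set $V\subset\mathbb R^m$. In round $t$ it receives $x_t\in\mathbb R^n$ with $\|x_t\|\le1$, predicts a label, and observes $y_t\in\{-1,+1\}$. We write $M$ for its number of mistakes. A vector $u$ is a *separator* if $y_tu^\top x_t\ge1$ for all $t$.

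The *price of transfer* $c(V)$ is the infimum of the numbers $c$ such that, for every $n\ge m$, some deterministic learner satisfies
$$M\le\operatorname{dist}(u,V)^2+c$$
on every finite sequence and for every separator $u$. If $0\in V$, such a learner also exceeds the Perceptron bound $\|u\|^2$ by at most $c$.

Let $g$ be a standard Gaussian vector and $\varphi$ its density, in the dimension required by the context. Let $\Phi$ be the standard normal distribution function. Put $\kappa=\sqrt{\pi/2}$ and
$$R(V)=\ln\int\sup_{v\in V}\varphi(z-v)\,dz=\ln\mathbb E\sup_{v\in V}e^{g^\top v-\|v\|^2/2}.$$
If $V$ is compact and convex with intrinsic volumes $\mu_j(V)$, then $e^{R(V)}=\sum_j(2\pi)^{-j/2}\mu_j(V)$ [13, Theorem 2.1]. In particular, $e^{R(\kappa V)}=\sum_j2^{-j}\mu_j(V)$.

**Theorem 1.** *For every nonempty bounded $V\subset\mathbb R^m$,*
$$2R(V)\le c(V)\le2R(\kappa V)\le2\kappa R(V).$$

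The proof is completed at the end of Section 3.3.

### 3.2. The algorithm and its mistake bound

For a family of weights $p_i>0$ and points $w_i$, define
$$S(p,w)=\int\sup_ip_i\,\varphi(z-w_i)\,dz=\mathbb E\sup_ip_i\,e^{g^\top w_i-\|w_i\|^2/2}.$$
This quantity is translation invariant, does not depend on the ambient dimension, and is at least $\sup_ip_i$. By separability and monotone convergence, it is the supremum of its values on finite subfamilies.

We run one base learner from each $v\in V$. To allow preferences among the sources, the algorithm accepts a penalty $a:V\to[0,\infty)$. Theorem 1 uses $a=0$.

**Algorithm 1** Online transfer with a Wills potential.

1. Initialize $w_1(v)=v$ and $p_1(v)=e^{-a(v)/2}$ for $v\in V$.
2. In round $t$, receive $x_t$ and put $f_t(v)=\max\{-1,\min\{1,w_t(v)^\top x_t\}\}$.
3. For each $y\in\{-1,+1\}$, compute
$$w_t^y(v)=w_t(v)+(y-f_t(v))x_t,\qquad p_t^y(v)=p_t(v)e^{-(y-f_t(v))^2/2}.$$
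4. Predict a label $y$ that maximizes $\Psi_t^y=S(p_t^y,\kappa w_t^y)$.
5. Receive $y_t$, and set $w_{t+1}=w_t^{y_t}$ and $p_{t+1}=p_t^{y_t}$.

On unit vectors, the base update is exactly PA-I with $C=2$. It obeys the usual bound, in which $\ell_t(u)=[1-y_tu^\top x_t]_+$.

**Lemma 1.** *For all $v\in V$ and $u\in\mathbb R^n$,*
$$\sum_t(y_t-f_t(v))^2\le\|u-v\|^2+4\sum_t\ell_t(u).$$

To analyze the ensemble we need two propositions. The first is a weighted form of Mourtada's comparison theorem. The second compares a Gaussian observation with a binary label, and is the source of the constant $\kappa$.

**Proposition 1.** *If $\|w_i'-w_j'\|\le\|w_i-w_j\|$ for all $i,j$, then $S(p,w')\le S(p,w)$. The two families may lie in spaces of different dimensions.*

**Proposition 2.** *For finitely many $p_i>0$ and $f_i\in\mathbb R$,*
$$\int_{\mathbb R}\max_ip_i\,\varphi(s-\kappa f_i)\,ds\ \ge\ \frac{\sqrt e}{2}\sum_{y=\pm1}\max_ip_i\,e^{-(y-f_i)^2/2}.$$

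Together they control the potential $\Psi_t=S(p_t,\kappa w_t)$.

**Lemma 2.** *In every round,*
$$\max\{\Psi_t^+,\Psi_t^-\}\le\Psi_t\qquad\text{and}\qquad\tfrac12(\Psi_t^++\Psi_t^-)\le e^{-1/2}\Psi_t.\tag{1}$$

**Theorem 2.** *On any sequence of $T$ examples, for all $u\in\mathbb R^n$ and $v\in V$, Algorithm 1 satisfies*
$$M\le\|u-v\|^2+a(v)+2\ln\Psi_1+4\sum_{t=1}^T\ell_t(u).\tag{2}$$
*When $a=0$, we have $\ln\Psi_1=R(\kappa V)$. A randomized variant satisfies (2) with $2\mathbb EM$ in place of $M$.*

**Proof.** By (1), the potential never increases. On a mistake, $\Psi_{t+1}$ is the smaller of $\Psi_t^+$ and $\Psi_t^-$, so $\Psi_{t+1}\le e^{-1/2}\Psi_t$. Hence
$$e^{-M/2}\Psi_1\ge\Psi_{T+1}\ge p_{T+1}(v)=\exp\Big(-\frac{a(v)}2-\frac12\sum_t(y_t-f_t(v))^2\Big).$$
Taking logarithms and applying Lemma 1 gives (2).

For the randomized variant, let $d_y=\ln(\Psi_t/\Psi_t^y)\ge0$. By (1) and the arithmetic–geometric mean inequality, $d_++d_-\ge1$. Predict $+1$ with probability $\min\{1,d_-\}$. The probability of a mistake is then at most $d_{y_t}$, so $\mathbb EM\le\ln(\Psi_1/\Psi_{T+1})$. We conclude as before. □

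**Remark.** For $N$ sources the rule can be implemented in randomized polynomial time. Indeed, $S(p,w)/\sum_ip_i$ is the mean of
$$\frac{\max_ip_i\varphi(z-w_i)}{\sum_ip_i\varphi(z-w_i)}\in[1/N,1]$$
when $z$ is drawn from the corresponding Gaussian mixture. Sampling therefore estimates $\Psi_t^\pm$ within factors $e^{\pm\eta_t}$, with high probability, in time polynomial in $N$, $n$ and $1/\eta_t$. Such errors add at most $4\sum_t\eta_t$ to (2), which is below $\varepsilon$ when $\eta_t=\varepsilon/(8t^2)$.

### 3.3. A conservation law for transfer

We now consider any bound of the form $M\le\|u\|^2-\Delta(Pu)$, where $\Delta$ is the gain over learning from scratch. The adversary will present nearly orthonormal instances, each with a small component in the source space. It shifts the decision threshold in round $t$ by an amount $b_t$, chosen so that neither label is better for the learner.

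**Lemma 3.** *Let $G\in C^3(\mathbb R^m)$ satisfy $|\partial_j^kG|\le A^k$ for $j\le m$ and $k=1,2,3$. Let $K\ge A^2$ be a positive integer, and put $J=mK$ and $\xi_t=e_{\lceil t/K\rceil}/\sqrt K$ for $t\le J$. There are numbers $b_t\in[-1,1]$, each depending only on $y_1,\dots,y_{t-1}$, such that for every $y\in\{-1,+1\}^J$,*
$$\Big|\sum_{t=1}^J(b_t+y_t)^2-2G\Big(\sum_{t=1}^J(b_t+y_t)\xi_t\Big)+2\ln\mathbb Ee^{G(g)}-J\Big|\le\frac{C_0\,mA^3}{\sqrt K},$$
*where $C_0$ is an absolute constant.*

Our classifiers have no thresholds. However, the adversary can simulate them with a direction that the learner has already paid to learn.

**Theorem 3.** *Let $\Delta:\mathbb R^m\to\mathbb R$ be $\rho$-Lipschitz, where $\rho\ge1$. Put $\Lambda=2\ln\mathbb Ee^{\Delta(g)/2}$, and let $0<\varepsilon<1$. There is a $T_0$, polynomial in $m$, $\rho$ and $1/\varepsilon$, with the following property. For each $T\ge T_0$, one can choose $T$ instances in the unit ball of $\mathbb R^T$, each as a function of the preceding labels, so that every label sequence has a separator $u$ with*
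$$\big|\,\|u\|^2-\Delta(Pu)+\Lambda-T\,\big|\le\varepsilon.\tag{3}$$

**Proof.** *Smoothing.* Let $s=\varepsilon/(8\rho\sqrt m)$ and $G(z)=\frac12\mathbb E\Delta(z+sg)$. Then $|2G-\Delta|\le\varepsilon/8$, and so $|2\ln\mathbb Ee^{G(g)}-\Lambda|\le\varepsilon/8$. Placing one derivative on $\Delta$ and the others on the Gaussian density gives $|\partial_j^kG|\le\rho s^{1-k}\le s^{-k}$ for $k=1,2,3$. Apply Lemma 3 with $A=1/s$, taking $K$ polynomially large so that its error is at most $\varepsilon/4$. Set $T_0=J+\lceil8\rho J/\varepsilon\rceil$ and $L=T-J$.

*Coordinates.* Choose an orthonormal basis $r_1,\dots,r_L,q_1,\dots,q_J$ of $\mathbb R^T$ such that
$$e_j=K^{-1/2}\sum_{t:\lceil t/K\rceil=j}q_t\qquad(j\le m).$$
Such a basis exists: for any orthonormal basis the $m$ right-hand sides are orthonormal, so an orthogonal map carries them to $e_1,\dots,e_m$. We have $Pr_i=0$ and $Pq_t=\xi_t$.

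*Instances.* First present $r_1,\dots,r_L$. Call their labels $y_1',\dots,y_L'$ and put $h=\sum_iy_i'r_i$, so that $\|h\|^2=L$. Number the remaining rounds $t=1,\dots,J$, and present
$$x_t=\alpha\,(q_t-b_th/L),\qquad\alpha=(1+1/L)^{-1/2}.$$
Then $\|x_t\|^2=\alpha^2(1+b_t^2/L)\le1$.

*Separator.* Define
$$u=h+\sum_t(b_t+y_t/\alpha)q_t,\qquad\bar u=h+\sum_t(b_t+y_t)q_t.$$
We have $u^\top r_i=y_i'$ and $u^\top x_t=y_t$, so $u$ is a separator. Moreover, $\|\bar u\|^2=L+\sum_t(b_t+y_t)^2$ and $P\bar u=\sum_t(b_t+y_t)\xi_t$. By Lemma 3 and the smoothing estimates, $\bar u$ satisfies (3) with $\varepsilon/2$ in place of $\varepsilon$.

Finally, $0\le1/\alpha-1\le1/(2L)$, which gives
$$\big|\|u\|^2-\|\bar u\|^2\big|+|\Delta(Pu)-\Delta(P\bar u)|\le\frac{3J}L+\frac{\rho\sqrt J}{2L}\le\frac\varepsilon2.$$
This proves (3). □

**Corollary 1 (conservation law).** *Let $\Delta$ be Lipschitz. Suppose that for every $n$ some deterministic learner guarantees $M\le\|u\|^2-\Delta(Pu)$ for all separators $u$. Then*
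$$\mathbb E\,e^{\Delta(g)/2}\le1.$$
*The same holds for randomized learners with $2\mathbb EM$ in place of $M$.*

**Proof.** Use the instances of Theorem 3. Against a deterministic learner, always give the label opposite to the prediction, so that $M=T$. Against a randomized learner, give a label that it predicts with probability at most $1/2$, so that $2\mathbb EM\ge T$. In both cases (3) and the guarantee imply $\Lambda\le\varepsilon$. Now let $\varepsilon\to0$. □

**Remark.** Starting at $v$ gives the gain $\Delta(z)=2z^\top v-\|v\|^2$, which meets the condition with equality. Hence no Lipschitz gain improves on it somewhere without being worse elsewhere. Taking $v=0$, a guarantee of this form that excludes all negative transfer also excludes all positive transfer.

**Proof of Theorem 1.** Theorem 2 gives $c(V)\le2R(\kappa V)$. For the lower bound, suppose that $c$ is achievable and let
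$$\Delta(z)=\sup_{v\in V}(2z^\top v-\|v\|^2)-c.$$
This function is Lipschitz, and $\|u\|^2-\Delta(Pu)=\operatorname{dist}(u,V)^2+c$. Corollary 1 yields $e^{R(V)-c/2}\le1$, that is, $c\ge2R(V)$.

The last inequality is a dilation property of $R$ (see [13, Section 5]). For $0<\lambda<1$, convexity of the squared norm gives
$$\operatorname{dist}(\lambda z+(1-\lambda)z',V)^2\le\lambda\operatorname{dist}(z,V/\lambda)^2+(1-\lambda)\|z'\|^2.$$
The Prékopa–Leindler inequality then gives $R(V)\ge\lambda R(V/\lambda)$. Take $\lambda=1/\kappa$. □

## 4. Application to particular source sets

### 4.1. A single source

Let $V=\{0,v\}$ and $\delta=\|v\|$. Direct integration gives $e^{R(V)}=2\Phi(\delta/2)$. Thus the price of protection against negative transfer satisfies
$$2\ln\big(2\Phi(\delta/2)\big)\le c(\{0,v\})\le2\ln\big(2\Phi(\kappa\delta/2)\big).$$
It is of order $\delta$ for a weak source and tends to exactly $2\ln2$ for a strong one.

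One may prefer to charge the sources unequally. For any bounded $V$, put $p(v)=e^{-a(v)/2}$. By Theorem 2 and Corollary 1, the guarantee
$$M\le\inf_{v\in V}\{\|u-v\|^2+a(v)\}$$
is achievable if $S(p,\kappa V)\le1$, and only if $S(p,V)\le1$.

### 4.2. Many similar sources

Let $\operatorname{gw}(V)=\mathbb E\sup_{v\in V}g^\top v$ be the Gaussian width. McMullen's inequality [16], applied to the closed convex hull, states that $R(V)\le\operatorname{gw}(V)$. Therefore
$$c(V)\le2R(\kappa V)\le\sqrt{2\pi}\,\operatorname{gw}(V).\tag{4}$$
If $N$ sources lie in a ball of radius $r$, their width is at most $r\sqrt{2\ln N}$. Transfer from their entire convex hull then costs at most $2r\sqrt{\pi\ln N}$ mistakes. For fixed $r$ and large $N$, this is far below the $2\ln N$ that exponential weighting pays for the $N$ sources alone.

### 4.3. Kernel classifiers

In a Hilbert space, define $S$ and $R$ as suprema over finite subfamilies. Lemma 2 is proved through finite subfamilies, and the lower bound can be applied to each finite subset of $V$. Theorem 1 therefore holds unchanged.

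For $V$ in a ball of radius $r$, Jensen's inequality gives $R(V)\ge\operatorname{gw}(V)-r^2/2$. Together with (4), this shows that a bounded set of kernel classifiers has a finite price if and only if it has finite Gaussian width.

## 5. Tightness of the bounds

We first record the guarantee of exponential weighting. It is an instance of the aggregating algorithm [6].

**Proposition 3.** *Let $\nu$ be a probability measure on starting points. Run the base learners of Algorithm 1 with $a=0$, and use $\int p_t\,d\nu$ as the potential. This potential satisfies (1), and for every separator $u$,*
$$M\le B_\nu(u):=-2\ln\int e^{-\|u-v\|^2/2}\,d\nu(v).$$

**Theorem 4.** *Let $\lambda>0$. If $c(V)\le2R(\lambda V)$ for all $V$, then $\lambda\ge\kappa$. If $c(V)\ge2R(\lambda V)$ for all $V$, then $\lambda\le1$. Over sets with at least two points, the ratio $c(V)/(2R(V))$ has supremum $\kappa$ and infimum $1$.*

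**Proof.** Let $V=\{-\delta,\delta\}\subset\mathbb R$ with $0<\delta<1$. The single instance $x=1$ forces a mistake, and $u=y_1$ is a separator. Hence $c(V)\ge1-(1-\delta)^2=2\delta-\delta^2$. On the other hand,
$$2R(\lambda V)=2\ln(2\Phi(\lambda\delta))=2\lambda\delta/\kappa+O(\delta^2).$$
Letting $\delta\to0$ proves the first claim and, with Theorem 1, identifies the supremum.

Next let $V$ be the unit ball of $\mathbb R^m$, and take $\nu=\mathcal N(0,sI_m)$. Then
$$B_\nu(u)=\|u-Pu\|^2+\frac{\|Pu\|^2}{1+s}+m\ln(1+s).$$
With $d=\operatorname{dist}(Pu,V)$, we have $\|Pu\|^2\le(d+1)^2\le(1+s)(d^2+1/s)$. Choosing $s=m^{-1/2}$ gives $c(V)\le1/s+ms=2\sqrt m$. By Jensen's inequality,
$$2R(\lambda V)\ge2\lambda\,\mathbb E\|g\|-\lambda^2\ge2\lambda\sqrt{m-1}-\lambda^2.$$
Letting $m\to\infty$ proves the remaining claims. □

Although a prior works well for balls, priors do not give the upper bound of Theorem 1 in general.

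**Proposition 4.** *For every $k\ge1$ there is a finite $V\subset\mathbb R^{3k}$ such that every prior $\nu$ satisfies*
$$\sup_u\{B_\nu(u)-\operatorname{dist}(u,V)^2\}\ge2R(\kappa V)+0.003\,k.$$

Finally, adding the two potentials determines the price of a large convex body up to a vanishing error.

**Corollary 2.** *Let $Q\subset\mathbb R^m$ be compact and convex with nonempty interior. As $\lambda\to\infty$,*
$$c(\lambda Q)=2\ln\operatorname{Vol}(\lambda Q)-m\ln(2\pi)+o(1).$$

**Proof.** The lower bound follows by restricting the integral defining $R(\lambda Q)$ to $\lambda Q$.

For the upper bound, fix $r>0$ and $0<\varepsilon<1$. Let $\nu$ be uniform on the $r$-neighborhood $U$ of $\lambda Q$, and let $\Psi_t$ be the potential of Algorithm 1 for the boundary $\lambda\partial Q$. Predict with the potential
$$(1-\varepsilon)\int p_t\,d\nu+\varepsilon\,\Psi_t/\Psi_1.$$
It starts at $1$ and satisfies (1), so the argument of Theorem 2 applies with either term as a lower bound on its final value. If $Pu\in\lambda Q$, the first term gives
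$$M\le\operatorname{dist}(u,\lambda Q)^2+2\ln\frac{\operatorname{Vol}(U)}{(2\pi)^{m/2}(1-\varepsilon)\Pr(\|g\|\le r)}.$$
Otherwise the point of $\lambda Q$ nearest to $u$ lies on the boundary, and the second term gives the additive cost $2R(\kappa\lambda\partial Q)+2\ln(1/\varepsilon)$. Since $\partial Q$ has volume zero, rescaling and dominated convergence give $e^{R(\kappa\lambda\partial Q)}=o(\lambda^m)$. This cost is therefore the smaller one for large $\lambda$.

Also $\operatorname{Vol}(U)/\operatorname{Vol}(\lambda Q)\to1$. Let $\lambda\to\infty$, and then let $r\to\infty$ and $\varepsilon\to0$. □

## 6. Conclusion

The price of online transfer from any bounded set of source classifiers is twice the logarithm of its Wills functional, up to a factor $\sqrt{\pi/2}$ that cannot be reduced.

Three questions remain. We do not know where $c(V)$ lies within this range for a general set. Our lower bound uses polynomially many features outside the span of the sources, so the price may be smaller when few such features exist. Finally, we have given an efficient implementation only for finite $V$.

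## Appendix A

### A.1. Proof of Lemma 1

Drop the indices and put $\tau=1-yf\in[0,2]$, so that $y-f=y\tau$. If $\tau>0$, then $\tau\le1-yw^\top x$. Hence
$$\|w-u\|^2-\|w+y\tau x-u\|^2\ge2\tau\big(1-\ell(u)-yw^\top x\big)-\tau^2\ge\tau^2-4\ell(u).$$
Summing over the rounds proves the lemma. □

### A.2. Proof of Proposition 1

We use Gaussian interpolation in the manner of Slepian and Kahane. It suffices to treat finite families. For independent $g,g'$ and $s\in[0,1]$, let
$$X_i(s)=\sqrt s\,g^\top w_i+\sqrt{1-s}\,g'^\top w_i'-\tfrac12\big(s\|w_i\|^2+(1-s)\|w_i'\|^2\big).$$
For $q>1$, let $F(x)=(\sum_ip_i^qe^{qx_i})^{1/q}$, and put $D_{ij}=w_i^\top w_j-w_i'^\top w_j'$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb EF(X(s))=\frac12\sum_{i,j}D_{ij}\,\mathbb E\partial_{ij}F-\frac12\sum_iD_{ii}\,\mathbb E\partial_iF.$$
Since $\sum_j\partial_jF=F$, we have $\sum_j\partial_{ij}F=\partial_iF$. The derivative therefore equals
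$$-\frac14\sum_{i\ne j}\big(\|w_i-w_j\|^2-\|w_i'-w_j'\|^2\big)\,\mathbb E\partial_{ij}F.$$
It is nonnegative, because $\partial_{ij}F=(1-q)\,\partial_iF\,\partial_jF/F\le0$ for $i\ne j$. Thus $\mathbb EF(X(0))\le\mathbb EF(X(1))$. Let $q\to\infty$ and apply dominated convergence. □

### A.3. Proof of Proposition 2

Let $\sigma(f)=e^f/(2\cosh f)$ and $\psi=\Phi^{-1}\circ\sigma$. The function $\psi$ is odd and increasing. We first show that it is $\kappa$-Lipschitz.

For $s\ge0$, the square $[-s,s]^2$ contains the disk of radius $s$. Comparing their Gaussian measures gives $(2\Phi(s)-1)^2\ge1-e^{-s^2/2}$. Equivalently, $4\Phi(s)\Phi(-s)\le e^{-s^2/2}$, and by symmetry this holds for all real $s$. Since $\sigma'=2\sigma(1-\sigma)$,
$$\psi'=\frac{2\Phi(\psi)\Phi(-\psi)}{\varphi(\psi)}\le\frac{\sqrt{2\pi}}2=\kappa.$$

Let $i$ maximize $p_i\sigma(f_i)$, and let $j$ maximize $p_j\sigma(-f_j)$. Multiplying the two maximality inequalities gives $\sigma(f_i)\sigma(-f_j)\ge\sigma(f_j)\sigma(-f_i)$, so $f_i\ge f_j$.

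Split the integral at $\kappa f_i-\psi(f_i)$. Keep only the term $i$ to the right of this point and the term $j$ to its left. The integral is then at least
$$p_i\Phi(\psi(f_i))+p_j\Phi\big(\kappa(f_i-f_j)-\psi(f_i)\big)\ge p_i\sigma(f_i)+p_j\sigma(-f_j),$$
where we used $\kappa(f_i-f_j)\ge\psi(f_i)-\psi(f_j)$. The right-hand side equals $\sum_y\max_kp_k\sigma(yf_k)$. Finally, $\cosh f\le e^{f^2/2}$ gives $\sigma(yf)\ge\frac{\sqrt e}2e^{-(y-f)^2/2}$. □

### A.4. Proof of Lemma 2

It suffices to treat finite subfamilies, since any two of them are contained in a third. Drop the index $t$, label the sources by $i$, and put $\bar w_i=w_i-f_ix$. Then $w_i^y=\bar w_i+yx$, so both updated families are translates of $\bar w$.

Clipping is nondecreasing and 1-Lipschitz, so $(f_i-f_j)(w_i-w_j)^\top x\ge(f_i-f_j)^2$. Expanding the square and using $\|x\|\le1$ gives
$$\|\bar w_i-\bar w_j\|^2+(f_i-f_j)^2\le\|w_i-w_j\|^2.\tag{5}$$
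Since $p^y\le p$, Proposition 1 yields $\Psi^y=S(p^y,\kappa\bar w)\le\Psi$.

By (5), Proposition 1 also applies to the points $\kappa(\bar w_i,f_i)\in\mathbb R^{n+1}$. Applying it, and then Proposition 2 for each fixed $z$, we obtain
$$\begin{aligned}\Psi&\ge\iint\max_ip_i\,\varphi(z-\kappa\bar w_i)\,\varphi(s-\kappa f_i)\,ds\,dz\\&\ge\frac{\sqrt e}2\sum_y\int\max_ip_i^y\,\varphi(z-\kappa\bar w_i)\,dz=\frac{\sqrt e}2(\Psi^++\Psi^-).\qquad\square\end{aligned}$$

### A.5. Proof of Lemma 3

Let $\gamma$ be a scalar standard Gaussian. Define $H_J=e^G$ and $H_{t-1}(z)=\mathbb EH_t(z+\gamma\xi_t)$. Since $\sum_t\xi_t\xi_t^\top=I_m$, we have $H_0(0)=\mathbb Ee^{G(g)}$. The inequalities
$$|\partial_jH_t|\le AH_t,\qquad|\partial_j^2H_t|\le2A^2H_t,\qquad|\partial_j^3H_t|\le5A^3H_t$$
hold for $t=J$ by the chain rule, and averaging preserves them. Differentiation under the expectation is valid because $G$ is Lipschitz.

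Put $\theta=A/\sqrt K\le1$ and $Z_t=\sum_{k\le t}(b_k+y_k)\xi_k$. In round $t$, define
$$r(s)=\frac{H_t(Z_{t-1}+s\xi_t)}{H_t(Z_{t-1})},\qquad b_t=r'(0),\qquad d=r''(0).$$
Thus $b_t$ depends only on the earlier labels. The derivative bounds give
$$|b_t|\le\theta,\quad|d|\le2\theta^2,\quad e^{-|s|}\le r(s)\le e^{|s|},\quad|r'''|\le5\theta^3r,\quad|(\ln r)'''|\le13\theta^3.$$
All implied constants below are absolute.

Taylor's theorem for $r$ gives $\mathbb Er(\gamma)=1+d/2+O(\theta^3)$. As $\mathbb Er(\gamma)\ge\mathbb Ee^{-|\gamma|}$ is bounded away from zero,
$$\ln\mathbb Er(\gamma)=d/2+O(\theta^3).$$
Next, $|b_t+y_t|\le2$ and $(b_t+y_t)^2=1+O(\theta)$. Taylor's theorem for $\ln r$ therefore gives
$$\ln r(b_t+y_t)=b_t(b_t+y_t)+\tfrac12(d-b_t^2)+O(\theta^3).$$
Subtracting the two estimates cancels $d$ and leaves
$$\ln H_t(Z_t)-\ln H_{t-1}(Z_{t-1})=\tfrac12\big((b_t+y_t)^2-1\big)+O(\theta^3).$$
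Sum over $t$ and note that $J\theta^3=mA^3/\sqrt K$. □

### A.6. Proof of Proposition 3

The weights never increase, and
$$\tfrac12\sum_ye^{-(y-f)^2/2}=e^{-1/2}e^{-f^2/2}\cosh f\le e^{-1/2}.$$
Integrating against $p_t\,d\nu$ proves (1). Hence $e^{-M/2}\ge\int p_{T+1}\,d\nu$, and Lemma 1 gives $p_{T+1}(v)\ge e^{-\|u-v\|^2/2}$. □

### A.7. Proof of Proposition 4

Let $\delta=0.1$, $V_0=\{\pm\delta e_1,\pm\delta e_2,\pm\delta e_3\}$ and $V=V_0^k$. The number $\sqrt{2\pi}\operatorname{gw}(V_0)$ is the first intrinsic volume of the octahedron $\operatorname{conv}V_0$. It equals the sum, over the edges, of the length times the normalized exterior angle:
$$12\sqrt2\,\delta\cdot\frac{\arccos(1/3)}{2\pi}<0.333.$$
Gaussian width is additive over products, so (4) gives $2R(\kappa V)<0.333\,k$.

Let $X\in\mathbb R^{3k}$ consist of $k$ independent blocks, each uniform on $\{\pm\sqrt3e_i:i\le3\}$. For $v\in\mathbb R^3$,
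$$\frac13\sum_{i=1}^3\cosh(\sqrt3v_i)\le1+\sum_{l\ge1}\frac{3^{l-1}\|v\|^{2l}}{(2l)!}\le e^{\|v\|^2/2},$$
because $(2l)!\ge2^l\,l!\,3^{l-1}$. Hence $\mathbb Ee^{X^\top v-\|v\|^2/2}\le1$ for every starting point $v$. Integrating over $\nu$ gives
$$\mathbb E\,e^{(\|X\|^2-B_\nu(X))/2}\le1.$$
Some value $u$ of $X$ therefore has $B_\nu(u)\ge\|u\|^2=3k$. Since $\operatorname{dist}(u,V)^2=k(\sqrt3-\delta)^2$,
$$B_\nu(u)-\operatorname{dist}(u,V)^2\ge k(2\sqrt3\,\delta-\delta^2)>0.336\,k.\qquad\square$$

## References

[1] P. Zhao, S.C.H. Hoi, OTL: a framework of online transfer learning, in: ICML, 2010.

[2] P. Zhao, S.C.H. Hoi, J. Wang, B. Li, Online transfer learning, Artif. Intell. 216 (2014) 76–102.

[3] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer, Online passive-aggressive algorithms, J. Mach. Learn. Res. 7 (2006) 551–585.

[4] Q. Wu, X. Zhou, Y. Yan, H. Wu, H. Min, Online transfer learning by leveraging multiple source domains, Knowl. Inf. Syst. 52 (2017).

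[5] X. Wu, J.H. Manton, U. Aickelin, J. Zhu, Online transfer learning: negative transfer and effect of prior knowledge, in: ISIT, 2021.

[6] V. Vovk, Aggregating strategies, in: COLT, 1990.

[7] T.M. Cover, Behavior of sequential predictors of binary sequences, in: Transactions of the Fourth Prague Conference on Information Theory, 1967.

[8] D.J. Foster, A. Rakhlin, K. Sridharan, Adaptive online learning, in: NIPS, 2015.

[9] Z. Zhang, A. Ramdas, Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs, arXiv:2602.06545, 2026.

[10] H. Föllmer, An entropy approach to the time reversal of diffusion processes, in: Stochastic Differential Systems, Springer, 1985.

[11] N. Drenska, R.V. Kohn, Prediction with expert advice: a PDE perspective, J. Nonlinear Sci. 30 (2020).

[12] A. Rakhlin, O. Shamir, K. Sridharan, Relax and randomize: from value to algorithms, in: NIPS, 2012.

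[13] J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279v1, 2023.

[14] R. Paes Leme, J. Schneider, Contextual search via intrinsic volumes, in: FOCS, 2018.

[15] G. Guruganesh, A. Liu, J. Schneider, J. Wang, Margin-independent online multiclass learning via convex geometry, arXiv:2111.08057, 2021.

[16] P. McMullen, Inequalities between intrinsic volumes, Monatsh. Math. 111 (1991) 47–53.
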